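# More trouble: Counting the factorized terms needed to model shared variants

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Sequencing studies often cover several populations, and their design depends on how many variants the populations will turn out to share. A Bayesian nonparametric forecast draws the variant frequencies from a Poisson point process. Computation is easiest when the rate measure factorizes across populations, since every prediction then reduces to one-dimensional integrals. The main theorem of *Double trouble* [Anonymous, Theorem S1; Shen et al., 2024, Theorem 1] rules this choice out: a product measure cannot give infinitely many latent variants together with finitely many variants per sample.

That theorem concerns one product, and it concerns exact equality. A modeler could still add several products, allow negative coefficients, or place a hyperprior on the factors. The modeler could also retune everything to the study size $N$ and ask only for an approximate fit. We show that no bounded number of terms suffices even with all these freedoms, and we determine how fast the number must grow.

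**Related work.** Engelke et al. [2025] develop conditional independence for infinite measures. Bai and Routh [2026, Lemma 3.6] show that, for an infinite rate measure, independence of the two coordinate projections of the Poisson process forces all mass onto the axes. These results also concern exact independence. Stolf et al. [2026] obtain tractability by using independent frequencies with a random, finite number of features. Nguyen et al. [2020] bound the number of atoms needed to approximate a one-population prior in total variation. We count product measures instead, and their factors may be arbitrary. We know of no earlier lower bound beyond one term for this problem. We credit the analytic tools where we use them.

**Our contribution.** For every prior that meets the two desiderata of Anonymous, we prove that the required number of terms diverges (Theorem 1). If shared variants in two populations grow like $n^\beta$, at least
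$$(1-o(1))\frac{\log\log N}{\log(2/\beta-1)}$$
terms are needed. Order $\log N$ terms are needed if, in addition, a fixed fraction of variants is shared. Both bounds are attained, the first including its constant (Theorem 2). For the near-conjugate prior proposed by Anonymous, the answer is $(\beta/4\pi^2+o(1))\log^2N$ in any fixed number of populations (Theorem 3).

## 2 Setup and our results

**Setup.** Take $p\ge2$ populations. The frequency vectors $\boldsymbol\theta\in[0,1]^p$ form a Poisson process with $\sigma$-finite rate measure $\nu$. Each sample from population $i$ carries each variant independently with probability $\theta_i$. Write $|\boldsymbol\theta|=\sum_i\theta_i$. We use the following desiderata.

- **(A)** Samples have finitely many variants: $\int|\boldsymbol\theta|\,d\nu<\infty$.
- **(B)** Infinitely many variants have positive frequency in every population: $\nu((0,1]^p)=\infty$.

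Anonymous requires all frequencies to lie in $(0,1)$. Our (B) also permits private variants.

After $n$ samples per population, the expected numbers of variants seen in population $i$ and seen in all populations are
$$V_i(n)=\int[1-(1-\theta_i)^n]\,d\nu,\qquad S(n)=\int\prod_i[1-(1-\theta_i)^n]\,d\nu .$$
Under (A), $S(n)\le V_i(n)\le nV_i(1)<\infty$. Under (B), $S(n)\uparrow\infty$.

Now fix a study with $N$ samples per population. For $k\in\{0,\dots,N\}^p\setminus\{0\}$, count the variants seen exactly $k_i$ times in population $i$ for every $i$. These counts are independent Poisson variables with means
$$\lambda_\nu(k)=\int\prod_i\binom N{k_i}\theta_i^{k_i}(1-\theta_i)^{N-k_i}\,d\nu .$$
For any nonnegative array $\lambda$, let $Q_\lambda$ be the law of independent Poisson variables with means $\lambda(k)$. We say that $\lambda$ has *signed rank at most $R$* if, for some real-valued functions $f_{r,i}$,
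$$\lambda(k)=\sum_{r=1}^R\prod_{i=1}^pf_{r,i}(k_i)\qquad(k\ne0).$$

Fix any $\varepsilon\in(0,1)$. We measure complexity in two ways.

- $R_N^+(\nu)$ is the least $R$ such that some sum $\nu'$ of $R$ product measures satisfies (A) and $\mathrm{TV}(Q_{\lambda_\nu},Q_{\lambda_{\nu'}})\le\varepsilon$.
- $R_N^\pm(\nu)$ is the least $R$ such that some *mixture* of laws $Q_\lambda$, each with $\lambda$ of signed rank at most $R$, is within total variation $\varepsilon$ of $Q_{\lambda_\nu}$.

The approximating models may depend on $N$. We have $R_N^\pm\le R_N^+$, because the array of a product measure factorizes. (Under (A), an infinite factor is always multiplied by zero when $k\neq0$, so it can be reset to zero.)

**Our theoretical results.** For $0<\beta<1$ and $\tau_1,\dots,\tau_p\in[\beta,1]$, define
$$\kappa=\min_{I\subseteq\{1,\dots,p\},\ |I|\ge2}\frac{\sum_{i\in I}\tau_i-\beta}{(|I|-1)\beta}.$$
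Let $\kappa_2\ge\kappa$ be the same minimum taken over $|I|=2$. With two populations, $\kappa=\kappa_2=(\tau_1+\tau_2-\beta)/\beta$.

**Theorem 1** (no bounded number of terms suffices)**.** *Let $\nu$ satisfy (A) and (B).*

*(a) $R_N^\pm(\nu)\to\infty$.*

*(b) If $S(n)\ge n^{\beta-o(1)}$, $V_i(n)\le n^{\tau_i+o(1)}$ for each $i$, and $\kappa>1$, then*
$$R_N^+(\nu)\ge(1-o(1))\frac{\log\log N}{\log\kappa},\qquad R_N^\pm(\nu)\ge(1-o(1))\frac{\log\log N}{\log\kappa_2}.$$
*By (A), the choice $\tau_i=1$ is always allowed.*

*(c) If $S(n)\ge n^{\beta-o(1)}$ and $S(n)\ge c\max\{V_1(n),V_2(n)\}$ for some $c>0$ and all $n$, then $R_N^\pm(\nu)\ge c'\log N$ for some $c'>0$ and all large $N$.*

A product measure has $R_N^+\le1$ for every $N$, so part (a) contains the earlier impossibility theorem. Theorem S1 of Anonymous also allows count likelihoods $\prod_ig_i(x_i\mid\theta_i)$. When $g_i(0\mid\theta_i)<1$, our lower bounds on the number of product measures carry over. Indeed, recording only whether $x_i>0$ gives the Bernoulli model with frequencies $1-g_i(0\mid\theta_i)$, and this coordinatewise map preserves products.

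**Theorem 2** (the lower bounds are attained)**.** *For every $\beta,\tau_1,\dots,\tau_p$ with $\kappa>1$, some $\nu$ on $(0,1)^p$ satisfies (A), (B), $S(n)=n^{\beta+o(1)}$, $V_i(n)=O(n^{\tau_i})$, and*
$$R_N^+(\nu)\le\frac{\log\log N}{\log\kappa}+O(1).$$
*For every $\beta\in(0,1)$, some $\nu$ on $(0,1)^p$ satisfies (A), (B), $S(n)\asymp V_i(n)\asymp n^\beta$, and $R_N^+(\nu)=O(\log N)$.*

We next consider the near-conjugate prior, written for $p$ populations:
$$\nu_{\rm nc}(d\boldsymbol\theta)=\gamma|\boldsymbol\theta|^{-\alpha}\prod_{i=1}^p\rho_i(\theta_i)\,d\boldsymbol\theta,\qquad\rho_i(\theta)=\theta^{\sigma_i-1}(1-\theta)^{c_i-1},$$
with $\gamma,\sigma_i,c_i>0$.

**Theorem 3** (exact cost of the near-conjugate prior)**.** *If $\beta:=\alpha-\sum_i\sigma_i\in(0,1)$, then for every $p\ge2$ and every $\varepsilon\in(0,1)$,*
$$R_N^\pm(\nu_{\rm nc})\sim R_N^+(\nu_{\rm nc})\sim\frac{\beta}{4\pi^2}\log^2N .$$

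We prove Theorem 1 in Appendix S2, Theorem 2 in Appendix S3, and Theorem 3 in Appendices S4 and S5.

**Making predictions.** Suppose the pilot and follow-up together use at most $N$ samples per population. For a fixed rate measure, the counts of new variants are independent of the pilot, by Poisson thinning. A measure attaining $R_N^+$ therefore reproduces their joint posterior predictive law within total variation $\varepsilon$, whatever the pilot data. For $\nu_{\rm nc}$, each predictive mean becomes a sum of $(\beta/4\pi^2+o(1))\log^2N$ products of one-dimensional integrals.

## 3 Examples and discussion

**Comparisons.** Anonymous uses two baselines built from the three-parameter beta process (3BP). The independent 3BP is a sum of two products on the axes. It escapes Theorem 1 only because it has no shared variants. The fully dependent 3BP with discount $\beta\in(0,1)$ has $S(n)\asymp V_i(n)\asymp n^\beta$, so part (c) applies.

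The model of Stolf et al. [2026] has a Poisson or negative binomial number of features, with frequencies that are independent given the hyperparameters. It is therefore a mixture of rank-one models. Its total variation distance from any fixed model satisfying (A) and (B) tends to one, even if its hyperpriors are retuned at every $N$.

**Discussion.** Our results are asymptotic, and we make no claim about running times at practical sample sizes. Some cases remain open. For $p\ge3$ with $\kappa<\kappa_2$, we find the least possible growth of $R_N^\pm$ only up to a constant factor. Theorem 3 does not cover the boundary $\beta=0$, or the prior with unequal rate parameters of Shen et al. [2024]. Theorem 1(a) applies to both.

## References

Anonymous. Double trouble: Predicting new variant counts across two heterogeneous populations. Submitted manuscript.

S. Bai and V. Routh. Conditional independence under infinite measures and Poisson point processes. arXiv:2604.01399, 2026.

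G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Applied and Computational Harmonic Analysis*, 28, 2010.

S. Engelke, J. Ivanovs, and K. Strokorb. Graphical models for infinite measures with applications to extremes. *Annals of Applied Probability*, 35, 2025.

K. I. Gross and D. St. P. Richards. Total positivity, spherical series, and hypergeometric functions of matrix argument. *Journal of Approximation Theory*, 59, 1989.

Harish-Chandra. Differential operators on a semisimple Lie algebra. *American Journal of Mathematics*, 79, 1957.

A. Herremans, D. Huybrechs, and L. N. Trefethen. Resolution of singularities by rational functions. arXiv:2302.02743, 2023.

C. Itzykson and J.-B. Zuber. The planar approximation. II. *Journal of Mathematical Physics*, 21, 1980.

T. D. Nguyen, J. Huggins, L. Masoero, L. Mackey, and T. Broderick. Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780, 2020.

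Y. Shen, L. Masoero, J. G. Schraiber, and T. Broderick. Double trouble: Predicting new variant counts across two heterogeneous populations. arXiv:2403.02154, 2024.

F. Stolf, T. Rigon, and D. B. Dunson. Bayesian inference on beta diversity via feature allocation models. arXiv:2608.11180, 2026.

L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numerische Mathematik*, 147, 2021.

H. Widom. Hankel matrices. *Transactions of the American Mathematical Society*, 121, 1966.

# Appendix

Throughout, $L=\log N$. Positive constants $c,C$ may change from line to line and do not depend on $N$.

## S1 From total variation to matrix rank

Given a draw from $Q_\lambda$, give each variant with count vector $k$ a uniformly random set of $k_i$ carriers in population $i$, independently across variants and populations. When $\lambda=\lambda_\nu$, this recovers the law of the unlabeled data. The randomization does not depend on $\lambda$, so it cannot increase total variation.

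A *count* is the number of variants whose carrier sets have a specified property. Under each $Q_\lambda$, every count is Poisson.

**Lemma S1** (testing means)**.** *Take $J$ counts with means $\xi_j$ under $Q_{\lambda_\nu}$, and let $z>0$. Suppose every array in a family $\mathcal F$ gives means $\xi'_j$ with $\max_j|\sqrt{\xi_j'}-\sqrt{\xi_j}|>z$. Then every mixture of the laws $Q_\lambda$, $\lambda\in\mathcal F$, is at total variation distance at least $1-(J+1)/z^2$ from $Q_{\lambda_\nu}$.*

*Proof.* Call the counts $Z_j$. Let $E$ be the event that $|Z_j-\xi_j|\le z\sqrt{\xi_j}$ for all $j$. By Chebyshev's inequality, $E$ has probability at least $1-J/z^2$ under $Q_{\lambda_\nu}$.

For $\lambda\in\mathcal F$, some $j$ has $|\xi'_j-\xi_j|>z(\sqrt{\xi'_j}+\sqrt{\xi_j})$. On $E$ we then have $|Z_j-\xi_j'|>z\sqrt{\xi_j'}$. So $E$ has probability at most $z^{-2}$ under each such $Q_\lambda$, and hence under any mixture. □

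Let $\mathcal C_1,\dots,\mathcal C_m$ be families of nonempty subsets of $\{1,\dots,N\}$. Let $Z_{ab}$ count the variants whose carrier sets in populations 1 and 2 belong to $\mathcal C_a$ and $\mathcal C_b$, respectively. Its mean has the form $\sum_k\lambda(k)h_a(k_1)h_b(k_2)$ with $h_a(0)=0$. Therefore
$$\lambda\text{ has signed rank at most }R\quad\Longrightarrow\quad\operatorname{rank}\,[\mathbb E_\lambda Z_{ab}]\le R.\tag{S1}$$

## S2 Lower bounds for all priors

**Proposition S2** (finite-sample bound)**.** *Let $\nu$ satisfy (A). Suppose $n_1<\dots<n_m\le N$, $S(n_1)>0$, and*
$$S(n_a)S(n_{a+1})\ge256\,V_1(n_a)V_2(n_a)\qquad(a<m).\tag{S2}$$
*Then every mixture of laws $Q_\lambda$ of signed rank less than $m$ is at total variation distance at least $1-9(m^2+1)/S(n_1)$ from $Q_{\lambda_\nu}$.*

*Proof.* Let $\mathcal C_a$ consist of the sets that meet $\{1,\dots,n_a\}$, and let $A_{ab}$ be the true mean of $Z_{ab}$. Then $A_{aa}\ge S(n_a)$, $A_{ab}\le V_1(n_a)$ and $A_{ba}\le V_2(n_a)$.

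Put $z=\sqrt{S(n_1)}/3$. By Lemma S1 and (S1), it suffices to show that every nonnegative matrix $A'$ with $|\sqrt{A'_{ab}}-\sqrt{A_{ab}}|\le z$ for all $a,b$ is nonsingular. Such a matrix satisfies
$$A'_{aa}\ge s_a:=\tfrac49S(n_a),\qquad A'_{ab}\le v_a:=\tfrac{16}9V_1(n_a),\qquad A'_{ba}\le w_a:=\tfrac{16}9V_2(n_a).$$
We have $s_a\le\min(v_a,w_a)$, and (S2) gives $s_as_{a+1}\ge16v_aw_a$.

Define $y_1=1$ and $y_{a+1}=y_as_a/(4v_a)$. Then
$$y_{a+1}\le y_a/4,\qquad w_{a+1}y_{a+1}\ge s_{a+1}y_{a+1}\ge4w_ay_a .$$
Summing geometric series gives, whenever the sums are nonempty,
$$\sum_{b>a}A'_{ab}y_b\le\tfrac43v_ay_{a+1}=\tfrac13s_ay_a,\qquad\sum_{b<a}A'_{ab}y_b\le\tfrac43w_{a-1}y_{a-1}\le\tfrac13s_ay_a .$$
So $A'\operatorname{diag}(y)$ is strictly diagonally dominant, and $A'$ is nonsingular. □

*Proof of Theorem 1(a).* Fix $m$. Since $S(n)\uparrow\infty$, we can choose $n_1$ with $S(n_1)>9(m^2+1)/(1-\varepsilon)$. Since each $V_i(n)$ is finite, we can then choose $n_2,\dots,n_m$ successively to satisfy (S2). Hence $R_N^\pm\ge m$ for all $N\ge n_m$. □

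*Proof of Theorem 1(b).* For $K>1$, put $n_a=\lceil L^{K^{a-1}}\rceil$, and let $m$ be the last index with $n_m\le N$. Then $m\sim\log\log N/\log K$ and $m^2/S(n_1)\to0$. All $o(1)$ terms below are uniform in $a$, because $n_a\ge L$.

For the signed bound, relabel so that $I=\{1,2\}$ attains $\kappa_2$, and take $K>\kappa_2$. Then
$$S(n_a)S(n_{a+1})\ge n_a^{\beta(1+K)-o(1)},\qquad V_1(n_a)V_2(n_a)\le n_a^{\beta(1+\kappa_2)+o(1)}.$$
So (S2) holds for large $N$, and $R_N^\pm\ge m$. Let $K\downarrow\kappa_2$.

For the bound on $R_N^+$, take $K>\kappa$. Suppose a sum $\nu'$ of fewer than $m$ products is within total variation $\varepsilon$. Apply Lemma S1, with $z=\sqrt{S(n_1)}/3$, to the $(p+1)m$ counts whose means are $S(n_a)$ and $V_i(n_a)$. For large $N$, the corresponding means under $\nu'$ must satisfy
$$S'(n_a)\ge\tfrac49S(n_a),\qquad V_i'(n_a)\le\tfrac{16}9V_i(n_a).$$
So for each $a$, one of the products $\mu=\bigotimes_i\mu_i$ has $S_\mu(n_a)\ge4S(n_a)/(9m)\ge n_a^{\beta-o(1)}$.

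Since $S_\mu(n_a)>0$ and every $V_{\mu,i}(n_a)$ is finite, every factor $\mu_i$ has finite mass. (This step is the argument of Anonymous.) Let $w$ be the total mass of $\mu$. Independence gives
$$\frac{S_\mu(n_a)}w=\prod_{i=1}^p\frac{V_{\mu,i}(n_a)}w,$$
which is the identity behind the Lincoln–Petersen capture–recapture estimator. Each ratio is at most one. Hence $w\ge S_\mu(n_a)$, and $w^{|I|-1}\le\prod_{i\in I}V_{\mu,i}(n_a)/S_\mu(n_a)$ for every $I$. Choosing $I$ to attain $\kappa$ gives
$$n_a^{\beta-o(1)}\le w\le n_a^{\beta\kappa+o(1)}.$$
Since $K>\kappa$, these $m$ intervals are disjoint for large $N$. So $\nu'$ contains at least $m$ products, a contradiction. Let $K\downarrow\kappa$. □

*Proof of Theorem 1(c).* Here $c$ is the constant in the hypothesis. Put $n_1=\lceil N^{\beta/2}\rceil$, and let $n_{a+1}$ be the least $n$ with $S(n)\ge256c^{-2}S(n_a)$. Then (S2) holds.

Since $S(n+1)\le2^pS(n)$, we have $S(n_{a+1})\le DS(n_a)$ with $D=2^{p+8}c^{-2}$. Take $m=\lfloor\beta L/(3\log D)\rfloor$. For large $N$,
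$$S(n_m)\le D^mn_1V_1(1)=O(N^{5\beta/6})<S(N),$$
so $n_m<N$. Also $m^2/S(n_1)\to0$. Proposition S2 gives $R_N^\pm\ge m$. □

## S3 Priors that attain the bounds

We first show that very rare variants cost only a bounded number of terms. We use the standard bound $\mathrm{TV}(Q_\lambda,Q_{\lambda'})\le\sum_k|\lambda(k)-\lambda'(k)|$. With $|k|=\sum_ik_i$, we also use the union bound
$$\sum_{|k|>r}\lambda_\mu(k)\le\int\min\{N|\boldsymbol\theta|,(N|\boldsymbol\theta|)^{r+1}\}\,d\mu.\tag{S3}$$

**Lemma S3** (compressing rare variants)**.** *Let $\mu=\sum_j\mu_j$ be a countable sum of product measures satisfying (A). Suppose $\sum_{|k|>r}\lambda_\mu(k)<\eta$ for an integer $r\ge1$. Then some nonnegative combination $\mu'$ of at most $(r+1)^p$ of the $\mu_j$ satisfies $\sum_k|\lambda_\mu(k)-\lambda_{\mu'}(k)|\le3\eta$.*

*Proof.* Since $\sum_k\lambda_\mu(k)<\infty$, we can discard all but finitely many terms at a cost of at most $\eta$. To each remaining $\mu_j$, associate the vector
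$$\Big((\lambda_{\mu_j}(k))_{1\le|k|\le r},\ \sum_{|k|>r}\lambda_{\mu_j}(k)\Big).$$
It has at most $(r+1)^p$ coordinates. By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $(r+1)^p$ of them. This replacement preserves the entries with $|k|\le r$ and changes the others by at most $2\eta$ in total. □

*Proof of Theorem 2.* For every set $I$, we have $\sum_{i\in I}(\beta\kappa-\tau_i)\le\beta(\kappa-1)$. For $|I|\ge2$ this is the definition of $\kappa$, with equality at a minimizer. For $|I|\le1$ it is immediate. So the numbers
$$\chi_i=\frac{\max(\beta\kappa-\tau_i,0)}{\kappa-1}$$
sum to $\beta$.

For $r\ge0$, let $t_r=\kappa^r$. Let $\mu_{r,i}$ be the law of $e^{-T}$, where $T\in[t_r,t_{r+1}]$ has distribution function
$$F_{r,i}(t)=e^{-\chi_i(t_{r+1}-t)}\qquad(t_r\le t\le t_{r+1}),$$
with an atom at $t_r$. Define
$$\nu=\sum_{r\ge0}w_r\bigotimes_i\mu_{r,i},\qquad w_r=e^{\beta t_{r+1}}t_{r+1}^{-p-1}.$$

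Checking the two endpoints shows that $e^{\beta t_{r+1}}F_{r,i}(t)\le e^{\tau_it}$ on $[t_r,t_{r+1}]$. For $s\in[0,1]$,
$$\int\theta^s\,d\mu_{r,i}=e^{-st_{r+1}}+s\int_{t_r}^{t_{r+1}}e^{-st}F_{r,i}(t)\,dt\le2t_{r+1}\max_{t_r\le t\le t_{r+1}}e^{-st}F_{r,i}(t).$$
Taking $s=\tau_i$ and then $s=\chi_i$ gives
$$\int\theta_i^{\tau_i}\,d\nu\le\sum_r2t_{r+1}^{-p}<\infty,\qquad\int\prod_i\theta_i^{\chi_i}\,d\nu\le\sum_r2^pt_{r+1}^{-1}<\infty .$$
Since $1-(1-\theta)^n\le(n\theta)^s$ for $s\in[0,1]$, we obtain (A), $V_i(n)=O(n^{\tau_i})$ and $S(n)=O(n^\beta)$.

For $t_r\le\log n\le t_{r+1}$, the part of the $r$th term with all $\theta_i\ge1/n$ gives
$$S(n)\ge(1-e^{-1})^pw_r\prod_iF_{r,i}(\log n)\ge c\,n^\beta(\log n)^{-p-1}.$$
This proves (B) and $S(n)=n^{\beta+o(1)}$.

To approximate $\nu$, keep the terms with $t_r\le3L$. There are $\log L/\log\kappa+O(1)$ of them. The remainder is supported on $|\boldsymbol\theta|\le pN^{-3}$, so (S3) with $r=1$ is $O(1/N)$ for it. Lemma S3 replaces the remainder by at most $2^p$ products, with error $O(1/N)$.

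For the second claim, take $\nu=\sum_{r\ge1}2^{\beta r}\delta_{(2^{-r},\dots,2^{-r})}$. Geometric summation gives (A) and $S(n)\asymp V_i(n)\asymp n^\beta$. Keep the $O(L)$ terms with $2^{-r}\ge N^{-3}$, and compress the rest as before. □

## S4 Near-conjugate prior: upper bound

Write $\nu=\nu_{\rm nc}$. Since $e^{-u|\boldsymbol\theta|}$ factorizes, we approximate $x^{-\alpha}$ by a positive sum of exponentials. Discretizing the gamma integral for this purpose is standard [Beylkin and Monzón, 2010]. The square-root spacing of the nodes comes from tapered clustering [Trefethen et al., 2021; Herremans et al., 2023]. We prove the weighted estimate that we need.

**Lemma S4** (a tapered exponential sum)**.** *Fix $y\in(0,\pi/2)$, and put $\Lambda=\beta/(8\pi y)$ and $t_j=\sqrt{j/\Lambda}$. Then*
$$q(x)=\frac1{\Gamma(\alpha)}\sum_{j\ge1}\frac{e^{\alpha t_j}}{2\Lambda t_j}\exp(-xe^{t_j})$$
*satisfies $|x^\alpha q(x)-1|\le Cx^{\beta/2}$ for $0<x\le1$.*

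*Proof.* Let $f(t)=\exp(\alpha t-xe^t)$, $v(t)=\Lambda t^2$ and $s_n=\sqrt{(n+1/2)/\Lambda}$. Consider the rectangle $s_0\le\operatorname{Re}t\le s_n$, $|\operatorname{Im}t|\le y$. The poles of $\cot(\pi v(t))$ in it are $t_1,\dots,t_n$. So
$$\sum_{j=1}^n\frac{f(t_j)}{2\Lambda t_j}=\frac1{2\mathrm i}\oint f(t)\cot(\pi v(t))\,dt .$$
If we replace the cotangent by $-\mathrm i$ on the upper half of the contour and by $\mathrm i$ on the lower half, the right side becomes $\int_{s_0}^{s_n}f$. We bound the error of this replacement using
$$|\cot(\pi v)\pm\mathrm i|\le\frac2{e^{2\pi|\operatorname{Im}v|}-1}\qquad(\pm\operatorname{Im}v>0).$$

On the horizontal sides $t=s\pm\mathrm iy$, we have $2\pi|\operatorname{Im}v|=\beta s/2$. These sides contribute at most
$$C\int_{\mathbb R}\exp\big((\alpha-\beta/2)s-xe^s\cos y\big)\,ds\le Cx^{\beta/2-\alpha}.$$
The left side contributes $O(1)$, uniformly in $x$.

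On the right side $t=s_n+\mathrm iw$, the cotangent is bounded uniformly in $n$. Indeed, if $\Lambda w^2\le1/4$, then $\operatorname{Re}v$ is at distance at least $1/4$ from the integers, and otherwise $|\operatorname{Im}v|\ge1/\sqrt2$. Since $f\to0$ uniformly there, this contribution vanishes as $n\to\infty$.

Finally, $\int_{s_0}^\infty f=\Gamma(\alpha)x^{-\alpha}+O(1)$, and $1\le x^{\beta/2-\alpha}$. □

*Proof of the upper bound in Theorem 3.* Since $\int_0^{\min(x,1)}\rho_i\le Cx^{\sigma_i}$,
$$\nu(x/2<|\boldsymbol\theta|\le x)\le Cx^{-\beta}\qquad(0<x\le p).\tag{S4}$$
In particular, (A) holds.

Put $T=\sqrt L$ and $q_T(x)=e^{-\alpha T}q(xe^{-T})$. Define $\tilde\nu$ by replacing $|\boldsymbol\theta|^{-\alpha}$ with $q_T(|\boldsymbol\theta|)$ in $\nu$. Then $\tilde\nu$ is a countable sum of product measures. The $j$th has density proportional to $\prod_i\rho_i(\theta_i)e^{-u_j\theta_i}$, where $u_j=e^{t_j-T}$. For large $N$, Lemma S4 gives
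$$\Big|\frac{d\tilde\nu}{d\nu}-1\Big|\le Ce^{-\beta T/2}|\boldsymbol\theta|^{\beta/2}.$$
By the inequality $\log x\le x-1$, Cauchy–Schwarz, and (S4),
$$\mathrm{KL}(Q_{\lambda_{\tilde\nu}}\|Q_{\lambda_\nu})\le\sum_k\frac{(\lambda_{\tilde\nu}(k)-\lambda_\nu(k))^2}{\lambda_\nu(k)}\le Ce^{-\beta T}\!\int|\boldsymbol\theta|^\beta\min(1,N|\boldsymbol\theta|)\,d\nu\le CLe^{-\beta T}.$$
By Pinsker's inequality, the total variation distance tends to zero.

Fix $\delta>0$, and keep the terms with $u_j\le N^{1+\delta}$. There are at most $\Lambda((1+\delta)L+T)^2$ of them. Let $\mu$ be the sum of the others, so $\mu\le2\nu$ for large $N$. Fix an integer $r>2/\delta$, and split the integral (S3) for $\mu$ into two regions.

- On $|\boldsymbol\theta|\le N^{-1-\delta/2}$, the contribution is at most $2N^{1-r\delta/2}\int|\boldsymbol\theta|\,d\nu=o(1)$.
- On the complement, each term of $\mu$ has $e^{-u_j|\boldsymbol\theta|}\le\exp(-N^{\delta/2}/2)\,e^{-u_j|\boldsymbol\theta|/2}$. Since $q_T(x/2)\le Cx^{-\alpha}$, we get $\mu\le C\exp(-N^{\delta/2}/2)\,\nu$ there. This contribution is also $o(1)$.

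Lemma S3 replaces $\mu$ by at most $(r+1)^p$ products, with error $o(1)$. Therefore $\limsup R_N^+/L^2\le\Lambda(1+\delta)^2$. Letting $\delta\downarrow0$ and $y\uparrow\pi/2$ gives $\beta/(4\pi^2)$. □

## S5 Near-conjugate prior: lower bound

We bin the variants by their observed frequencies and show that the matrix of bin means has many singular values above the Poisson noise. The bin density is guided by the root-exponential eigenvalue decay of Hankel matrices [Widom, 1966]. The argument below is direct, and it accounts for binomial sampling and for asymmetry between the populations.

### S5.1 Reduction to two populations

Let $\zeta=\beta+\sigma_1+\sigma_2$ and $g_i(u)=\int_0^1e^{-u\theta}\rho_i(\theta)\,d\theta$. Then $g_i(u)\asymp(1+u)^{-\sigma_i}$ and $-g_i'(u)\asymp(1+u)^{-\sigma_i-1}$. Define
$$\omega(u)=\frac{\gamma u^{\alpha-1}}{\Gamma(\alpha)}\prod_{i\ge3}g_i(u)+\frac{u^{\zeta-1}}{(1+u)^{\zeta+1}},\qquad K(x)=\int_0^\infty e^{-ux}\omega(u)\,du .$$
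It follows that
$$\omega(u)\asymp u^{\zeta-1},\qquad|u\omega'(u)|\le C\omega(u),\qquad K(x)\asymp x^{-\zeta}.\tag{S5}$$
The second summand of $\omega$ is integrable. So, by the gamma integral, $K(\theta_1+\theta_2)\rho_1(\theta_1)\rho_2(\theta_2)\,d\theta_1d\theta_2$ equals the $(\theta_1,\theta_2)$-marginal of $\nu$ plus a finite measure.

The next lemma uses an integral representation of totally positive kernels, following Gross and Richards [1989]. Let $\Delta$ denote the Vandermonde product.

**Lemma S5** (stability of minors)**.** *For $x,y\in(0,\infty)^s$, we have $\det[K(x_a+y_b)]=\Delta(x)\Delta(y)F(x,y)$ with $F>0$. If each coordinate of $x$ and $y$ is multiplied by a factor in $[e^{-\eta},e^\eta]$, then $\log F$ changes by at most $C\eta s^2$, with $C$ independent of $s$.*

*Proof.* The formula of Harish-Chandra [1957] and Itzykson and Zuber [1980] states that
$$\det[e^{-u_lx_a}]=C_s\Delta(u)\Delta(x)E(u,x),\qquad E(u,x)=\int\exp\Big(-\sum_{l,a}u_lx_a|U_{la}|^2\Big)dU,$$
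where $C_s\ne0$ is a real constant and $dU$ is the Haar probability measure on $s\times s$ unitary matrices. Andréief's identity (the integral form of Cauchy–Binet) gives the factorization, with
$$F(x,y)=\frac{C_s^2}{s!}\int_{(0,\infty)^s}\Delta(u)^2E(u,x)E(u,y)\prod_l\omega(u_l)\,du .$$
This function is positive and decreasing in every coordinate. So it suffices to consider multiplying all coordinates by $e^{\eta}$, or all by $e^{-\eta}$. Substitute $u\mapsto e^{\mp\eta}u$ and use the middle bound in (S5). □

### S5.2 The matrix of bin means

Fix $\delta\in(0,1/2)$. For integers $0\le j<\lfloor(1-2\delta)\sqrt L\rfloor$, put
$$T_j=\delta L+j\sqrt L,\qquad h_j=\frac{2\pi^2}{(1-\delta)\beta T_j}.$$
*Block $j$* consists of the points $T_j,T_j+h_j,T_j+2h_j,\dots$ that are at most $T_j+\sqrt L-2$. List the points of all blocks as $t_1<\dots<t_m$, and set $x_a=e^{-t_a}\in[N^{\delta-1},N^{-\delta}]$. A Riemann sum gives
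$$m\sim\frac{(1-\delta)\beta}{2\pi^2}\int_{\delta L}^{(1-\delta)L}t\,dt=(1-\delta)(1-2\delta)\frac{\beta L^2}{4\pi^2}.\tag{S6}$$

Let $\eta=L^{-10}$ and $I_a=\{k\ge1:|\log(k/(Nx_a))|\le\eta/2\}$. Let $Z_{ab}$ count the variants with $k_1\in I_a$ and $k_2\in I_b$, and let $A_{ab}$ be its true mean.

Put $\phi_a(\theta)=\mathbb P(\mathrm{Bin}(N,\theta)\in I_a)$. Since $Nx_a\ge N^\delta$, Chernoff bounds give $\phi_a(\theta)\ge1/2$ when $|\log(\theta/x_a)|\le\eta/4$ and $N$ is large. When $|\log(\theta/x_a)|>\eta$, they give
$$\phi_a(\theta)\le N\theta\,\mathbb P(1+\mathrm{Bin}(N-1,\theta)\in I_a)\le N\theta\exp(-c\eta^2N^\delta).\tag{S7}$$

For $i=1,2$, restrict the measure $\phi_a(\theta)\rho_i(\theta)\,d\theta$ to $|\log(\theta/x_a)|\le\eta$. Its mass $d_{i,a}$ satisfies
$$c\eta x_a^{\sigma_i}\le d_{i,a}\le Cx_a^{\sigma_i}.\tag{S8}$$
Let $X_a$ (for $i=1$) and $Y_a$ (for $i=2$) have the normalized laws, with all these variables independent. By Section S5.1, (S7) and (A), uniformly in $a,b$,
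$$A_{ab}=B_{ab}+O(1),\qquad B_{ab}:=d_{1,a}d_{2,b}\,\mathbb EK(X_a+Y_b).$$
Since $(x+y)^\zeta\ge x^{\sigma_1+\beta/2}y^{\sigma_2+\beta/2}$, we have $A_{ab}\le C(x_ax_b)^{-\beta/2}$.

Now let $A'$ be any nonnegative matrix with
$$|\sqrt{A'_{ab}}-\sqrt{A_{ab}}|\le L^3\qquad\text{for all }a,b.\tag{S9}$$
Then $|A'_{ab}-B_{ab}|\le CL^6(x_ax_b)^{-\beta/4}$. With $W=\operatorname{diag}(x_a^{\beta/4})$, we get the operator norm bound
$$\|W(A'-B)W\|\le CL^8.\tag{S10}$$

### S5.3 Interactions between blocks have small rank

If $y\le x/4$, the inequality $(ux/2)^l/l!\le e^{ux/2}$ gives
$$\frac{|K^{(l)}(x)|\,y^l}{l!}\le2^{-l}K(x/2).$$
For $x\ge1/N$, the right side is at most $C2^{-l}N^\zeta$. So the first $\lceil2\zeta L\rceil$ terms of the Taylor series in $y$ approximate $K(x+y)$ within $O(1)$.

If $a$ lies in block $j$ and $b$ lies in a later block, then $Y_b\le e^{-2+2\eta}X_a\le X_a/4$. So the submatrix of $B$ with rows in block $j$ and columns in all later blocks is entrywise within $O(1)$ of a matrix of rank $O(L)$. The same holds with rows and columns exchanged.

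Sum over the $O(\sqrt L)$ blocks, and let $B^{\rm diag}$ be the block-diagonal part of $B$. We obtain
$$B=B^{\rm diag}+B^{\rm low}+B^{\rm err},\qquad\operatorname{rank}B^{\rm low}=O(L^{3/2}),\qquad\|B^{\rm err}\|=O(L^2).\tag{S11}$$

### S5.4 Each diagonal block lies above the noise

Fix block $j$, and let $a,b$ range over it. Put $G=[K(x_a+x_b)]$ and $H=[\mathbb EK(X_a+Y_b)]$. For a real vector $v$, write $\tilde v_a=v_ax_a^{-\zeta/2}$. By (S5),
$$v^\top Gv=\int_0^\infty\Big(\sum_av_ae^{-ux_a}\Big)^2\omega(u)\,du\ge c\sum_{a,b}\tilde v_a\tilde v_b\Big(2\cosh\frac{t_a-t_b}2\Big)^{-\zeta}.$$

By the beta integral, $(2\cosh(t/2))^{-\zeta}$ has Fourier transform $\Phi(\xi)=|\Gamma(\zeta/2+\mathrm i\xi)|^2/\Gamma(\zeta)$. This function is positive and decreasing in $|\xi|$. By Stirling's formula, $\Phi(\xi)\asymp|\xi|^{\zeta-1}e^{-\pi|\xi|}$ for $|\xi|\ge1$. The double sum above equals
$$\frac1{2\pi}\int_{\mathbb R}\Phi(\xi)\Big|\sum_a\tilde v_ae^{\mathrm i\xi t_a}\Big|^2d\xi\ \ge\ \frac{\Phi(\pi/h_j)}{h_j}\sum_a\tilde v_a^2,$$
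where we restricted the integral to $|\xi|\le\pi/h_j$ and used Parseval's identity. Since $x_a\le e^{-T_j}$, the smallest singular value of $G$ satisfies
$$s_{\min}(G)\ge\exp\big(\zeta T_j-\pi^2/h_j-O(\log L)\big).\tag{S12}$$

We next transfer this bound to $H$. By independence and the Leibniz formula, each minor of $H$ is the expectation of the corresponding minor of $[K(X_a+Y_b)]$. Replacing the grid points by $X_a$ and $Y_b$ changes each Vandermonde factor by a factor $1+O(\eta L)$, since $h_j\asymp1/L$. There are $O(L^4)$ such factors. Together with Lemma S5, this shows that every minor of $H$ is $1+o(1)$ times the corresponding minor of $G$, uniformly.

By Cramer's rule, $|(H^{-1})_{ab}|\le2|(G^{-1})_{ab}|$ for large $N$. So $s_{\min}(H)\ge s_{\min}(G)/(2m)$.

Block $j$ of $WB^{\rm diag}W$ is $D_1HD_2$, where $D_i=\operatorname{diag}(x_a^{\beta/4}d_{i,a})$. By (S8), the diagonal entries of $D_i$ are at least $\exp(-(\beta/4+\sigma_i)T_j-O(\sqrt L))$. Combining this with (S12) and the definition of $h_j$ gives, for large $N$,
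$$s_{\min}(D_1HD_2)\ge\exp\Big(\frac{\beta T_j}2-\frac{\pi^2}{h_j}-O(\sqrt L)\Big)=\exp\Big(\frac{\delta\beta T_j}2-O(\sqrt L)\Big)\ge N^{\delta^2\beta/3}.\tag{S13}$$

### S5.5 Completing the proof

By (S10) and (S11), the matrix $W(A'-B^{\rm low})W$ differs from $WB^{\rm diag}W$ by $O(L^8)$ in operator norm. By (S13), it is nonsingular for large $N$. So every $A'$ satisfying (S9) has rank at least $m-O(L^{3/2})$.

By (S1), the bin means of any array of smaller signed rank violate (S9). Apply Lemma S1 with $J=m^2$ and $z=L^3$. Every mixture of the corresponding laws is at total variation distance $1-O(L^{-2})$ from $Q_{\lambda_\nu}$. By (S6),
$$\liminf_{N\to\infty}\frac{R_N^\pm}{L^2}\ge(1-\delta)(1-2\delta)\frac\beta{4\pi^2}.$$
Let $\delta\downarrow0$. Together with Appendix S4 and $R_N^\pm\le R_N^+$, this proves Theorem 3. □
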